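# Hop Sets: Exact Limits of Nonlinear Neighborhood Mixing in Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Abu-El-Haija et al. (2019) showed that MixHop represents neighborhood mixing and that the vanilla Graph Convolutional Network (GCN) does not. Their impossibility proof takes the activation to be linear and gives no bound on approximation error. We solve the problem for every choice of adjacency powers, depth, width and node-wise nonlinearity. The answer depends only on the *hop set* $S$, the sumset of the powers used by the layers. For any nonconstant activation, a mixing is representable exactly when all of its hops lie in $S$, and otherwise we determine the optimal uniform error on regular graphs. For every continuous spectral filter, we show that the optimal worst-case relative $\ell_2$ error of nonlinear networks equals the error of best uniform approximation by the monomials $\lambda^j$, $j\in S$. Each lower bound holds on one finite graph for all networks at once.

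## 1. Introduction

A convolutional network on images can contrast a pixel with its surroundings. The graph convolution of Kipf & Welling (2017) offers only an average over a node and its neighbors. Abu-El-Haija et al. (2019) measured this gap with the *Delta Operator* $\sigma(\widehat AX)-\sigma(\widehat A^2X)$ and its multi-hop version, *neighborhood mixing*. They proved that these operators are available to MixHop, whose layers concatenate several powers of $\widehat A$, and unavailable to the vanilla GCN.

Their definition requires one parameter setting to work for every activation, so their negative proof only has to treat $\sigma(t)=t$. The network then collapses to $\widehat A^lXW$. That argument does not apply to a GCN with a fixed nonlinear activation such as ReLU. Locality does not settle the question either, since a deep GCN has all the required features in its receptive field. Nonlinear layers could conceivably encode the early hops and decode them later, at least approximately. The same possibility arises for any MixHop model whose powers leave gaps.

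We show that in the worst case nonlinearity recovers nothing of a missing hop. Our contributions are as follows:

- We characterize exact representation. For any fixed nonconstant $\sigma$, layers with power sets $P_1,\dots,P_l$ represent $\sum_j\alpha_j\sigma(\widehat A^jX)$ if and only if $\alpha$ is supported in $S=P_1+\dots+P_l$. In particular, every vanilla GCN fails on the Delta Operator, already on trees of maximum degree at most four (Theorems 1 and 2).
- We compute the optimal approximation errors. The uniform error on regular graphs is half the oscillation of $\sigma$ times $\sum_{j\notin S}|\alpha_j|$. The relative $\ell_2$ error for a filter $g$ is the distance from $g$ to $\operatorname{span}\{\lambda^j:j\in S\}$ in $C[-1,1]$ (Theorems 3 and 4).
- We determine the power sets for which depth can compensate for a missing hop of the Delta Operator. For the vanilla GCN, increasing depth drives the best worst-case error to that of the zero predictor (Section 5).

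## 2. Preliminaries

### 2.1 Notation

Graphs are finite, simple and undirected, with $n$ nodes and adjacency matrix $A$. We write $\widehat A=D^{-1/2}(A+I_n)D^{-1/2}$, where $D$ is the degree matrix of $A+I_n$. This matrix is symmetric with spectrum in $[-1,1]$. On a $(d-1)$-regular graph it equals $(A+I_n)/d$.

Features $X$ have one column. All results extend to several columns, by working column by column for upper bounds and repeating one column for lower bounds.

We write $[m]=\{0,\dots,m\}$ and $u_T=(u_j)_{j\in T}$. Throughout, $S$ is a finite nonempty set of nonnegative integers. We take $m\ge1$ large enough that $S\subseteq[m]$, padding coefficient vectors with zeros if needed.

### 2.2 Graph Convolutional Networks

An *architecture* is a list $P_1,\dots,P_l$ of finite nonempty sets of nonnegative integers. Its networks are

$$
H^{(0)}=\phi_0(X),\qquad H^{(i)}=\phi_i\Big(\big\Vert_{j\in P_i}\widehat A^jH^{(i-1)}\Big),\tag{1}
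$$

with output $H^{(l)}$. Here $\Vert$ concatenates columns, and each $\phi_i$ is an arbitrary function between Euclidean spaces, applied to each row. It need not be continuous.

The MixHop layer $\Vert_{j\in P}\,\sigma(\widehat A^jHW_j)$ is a special case, with or without biases. We call the architecture with all $P_i=\{1\}$ the *vanilla GCN*.

## 3. Hop Sets

For $\sigma:\mathbb R\to\mathbb R$ and $\alpha\in\mathbb R^{[m]}$, put

$$
\operatorname{Mix}_\alpha(\widehat A,X)=\sum_{j=0}^m\alpha_j\,\sigma(\widehat A^jX).
$$

The two-hop Delta Operator is the case $\alpha=(0,1,-1)$.

**Definition 1 (Representing a mixing).** Fix $\sigma$. An architecture *represents* $\operatorname{Mix}_\alpha$ if one of its networks outputs $f(\operatorname{Mix}_\alpha(\widehat A,X))$ on all graphs and features, for some injective map $f$. The map $f$ acts on the whole vector and may depend on $n$.

This is the definition of Abu-El-Haija et al. (2019), except that $\sigma$ is fixed and the network may use any other nonlinearities. Both changes make an impossibility result stronger.

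### 3.1 The Hop Set of a Network

Our lower bounds hold for a class larger than (1), which also allows arbitrary skip connections.

**Definition 2 (Networks and hop sets).** A *network* $F(K,X)$ is an expression in a square matrix $K$ and features $X$, built by finitely many uses of three rules.

1. $X$ is a network with hop set $\{0\}$.
2. If $H$ has hop set $T$, then $KH$ has hop set $T+1$.
3. If $H_1,\dots,H_k$ have hop sets $T_1,\dots,T_k$ and $\phi$ is any row-wise map, then $\phi(H_1\Vert\cdots\Vert H_k)$ has hop set $\bigcup_iT_i$.

We write $\mathcal N(S)$ for the networks whose hop set is contained in $S$. On a graph, we evaluate at $K=\widehat A$.

The networks (1) have hop set $S=P_1+\dots+P_l$. Conversely, if the hidden maps only select columns, layer $i$ can carry $\widehat A^jX$ for all $j\in P_1+\dots+P_i$. Therefore

$$
\text{the architecture can output any row-wise function of }(\widehat A^jX)_{j\in S}.\tag{2}
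$$

All our upper bounds come from (2). Since $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$, ordinary ReLU MixHop layers can carry these columns too.

### 3.2 Shift Chains

We build hard inputs on Markov chains and then transfer them to graphs. Let $\Omega$ be a finite set of words $u=(u_0,\dots,u_m)$. A stochastic matrix $M$ on $\Omega$ is a *shift chain* if, for every $T\subseteq[m-1]$, the law of $v_T$ under $v\sim M(u,\cdot)$ depends only on $u_{T+1}$.

Suppose each node $w$ of a graph has a *type* $\tau(w)\in\Omega$. The graph *follows $M$ at $w$* if

$$
\sum_{w':\,\tau(w')=v}\widehat A_{ww'}=M(\tau(w),v)\qquad\text{for all }v\in\Omega .
$$

A node is *$k$-faithful* if the graph follows $M$ at all nodes at distance less than $k$ from it.

**Lemma 1.** *Let $M$ be a shift chain, and let $x(u)$ depend only on $u_0$. For $F\in\mathcal N(S)$, the row $F(M,x)_u$ depends only on $u_S$.*

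**Lemma 2.** *Let $X=x\circ\tau$. If $F\in\mathcal N([k])$ and $w$ is $k$-faithful, then $F(\widehat A,X)_w=F(M,x)_{\tau(w)}$.*

**Lemma 3.** *Let $j\in[m]$ and $a,b\in\mathbb R$. There are a tree of maximum degree $j+2$, features $X$, and nodes $w,w'$ such that $(\widehat A^jX)_w=a$ and $(\widehat A^jX)_{w'}=b$, while every network in $\mathcal N([m]\setminus\{j\})$ has the same output at $w$ and $w'$.*

**Proof of Lemma 1.** We induct on the expression. Rules 1 and 3 are immediate. For rule 2, suppose $H_v=\psi(v_T)$ with $T+1\subseteq[m]$. Then $(MH)_u$ is the mean of $\psi(v_T)$ under $M(u,\cdot)$, which depends only on $u_{T+1}$. ∎

**Proof of Lemma 2.** We induct on the expression, for all $k$ at once. Only rule 2 needs an argument. If $F=KH$, then $k\ge1$ and $H\in\mathcal N([k-1])$. The node $w$ and its neighbors are $(k-1)$-faithful, and the graph follows $M$ at $w$. Hence

$$
F(\widehat A,X)_w=\sum_{w'}\widehat A_{ww'}H(M,x)_{\tau(w')}=\sum_vM(\tau(w),v)H(M,x)_v=F(M,x)_{\tau(w)}.\qquad∎
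$$

**Proof of Lemma 3.** Let $\Omega=\{\mathbf 0,e_0,\dots,e_j\}\subseteq\{0,1\}^{[m]}$, where $e_k$ is the $k$th unit vector, and let $d=j+3$. Writing $\delta$ for a point mass, define

$$
M(u,\cdot)=\frac1d\Big(2\delta_{\mathbf 0}+\sum_{k=0}^j\delta_{e_k}+\sum_{k=1}^ju_k\,(\delta_{e_{k-1}}-\delta_{\mathbf 0})\Big).
$$

This matrix is stochastic, and every entry of $dM$ is $1$ or $2$. The marginal of $\delta_{e_{k-1}}-\delta_{\mathbf 0}$ on the coordinates $T$ vanishes unless $k\in T+1$. So $M$ is a shift chain.

The functions $y_k(u)=u_k$ satisfy $My_k=(1+y_{k+1})/d$ for $k<j$. Thus $M^jy_0$ is a constant plus $d^{-j}y_j$. We can therefore choose an affine function $x$ of $y_0$ with $(M^jx)(\mathbf 0)=a$ and $(M^jx)(e_j)=b$.

Grow two trees from roots $w,w'$ of types $\mathbf 0,e_j$. Give each node of type $u$ and depth at most $m$ enough children that its closed neighborhood has exactly $dM(u,v)$ nodes of each type $v$. The node and its parent never exceed these quotas. If their types differ, this holds because every quota is at least one. If both have type $u$, the parent's own neighborhood shows that $dM(u,u)\ge2$.

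Join the two trees by an edge between leaves of depth $m+1$, and set $X=x\circ\tau$. All nodes of depth at most $m$ have degree $d-1=j+2$, so the graph follows $M$ at depths less than $m$. Both roots are therefore $m$-faithful. Their types differ only in coordinate $j$, and Lemmas 1 and 2 give the claim. ∎

### 3.3 Representational Capability

**Theorem 1.** *Let $\sigma$ be nonconstant. No vanilla GCN represents the two-hop Delta Operator, whatever its depth, widths and row-wise maps. This remains true on trees of maximum degree at most four.*

**Theorem 2.** *Let $\sigma$ be nonconstant. The architecture $P_1,\dots,P_l$ represents $\operatorname{Mix}_\alpha$ if and only if*

$$
\{j:\alpha_j\ne0\}\subseteq S=P_1+\dots+P_l .
$$

*If $\alpha_j\neq0$ and $j\notin S$, then every network in $\mathcal N(S)$ fails already on trees of maximum degree $j+2$.*

**Proof of Theorem 1.** A vanilla GCN of depth $l$ has hop set $\{l\}$, which misses some $j\in\{1,2\}$. Apply Theorem 2. ∎

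**Proof of Theorem 2.** Sufficiency follows from (2), with $f$ the identity.

For necessity, let $\alpha_j\ne0$ and $j\notin S$. Choose $a,b$ with $\sigma(a)\ne\sigma(b)$, and take the tree of Lemma 3. For $k\in[m]\setminus\{j\}$, the vector $\widehat A^kX$ is itself the output of a network that avoids hop $j$, so it agrees at $w$ and $w'$. The values of $\operatorname{Mix}_\alpha$ at these nodes therefore differ by $\alpha_j(\sigma(a)-\sigma(b))\ne0$.

Now exchange the names of $w$ and $w'$. Networks and $\operatorname{Mix}_\alpha$ are permutation equivariant. The output of any $F\in\mathcal N(S)$ is unchanged, because the two exchanged rows are equal. The vector $\operatorname{Mix}_\alpha$ does change. So no injective $f$ satisfies $F=f(\operatorname{Mix}_\alpha)$ on both inputs. ∎

## 4. Approximate Neighborhood Mixing

We next compute the cost of missing hops. For $B>0$ and $\sigma$ bounded on $(-B,B)$, define

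$$
\omega=\sup_{a,b\in(-B,B)}|\sigma(a)-\sigma(b)|,\qquad e_S(\alpha)=\frac\omega2\sum_{j\notin S}|\alpha_j| .
$$

For a continuous function $g$ on $[-1,1]$, define

$$
\mathcal P_S=\operatorname{span}\{\lambda^j:j\in S\},\qquad E_S(g)=\min_{q\in\mathcal P_S}\ \max_{|\lambda|\le1}|g(\lambda)-q(\lambda)| .
$$

**Theorem 3 (Uniform error).** *Some $F\in\mathcal N(S)$ satisfies $\|F(\widehat A,X)-\operatorname{Mix}_\alpha(\widehat A,X)\|_\infty\le e_S(\alpha)$ on all regular graphs with features in $(-B,B)$. Conversely, for each $\varepsilon>0$ there is a connected regular graph with features in $(-B,B)$ on which*

$$
\|F(\widehat A,X)-\operatorname{Mix}_\alpha(\widehat A,X)\|_\infty\ge e_S(\alpha)-\varepsilon\qquad\text{for all }F\in\mathcal N(S).
$$

**Theorem 4 (Relative $\ell_2$ error).** *Some linear $F\in\mathcal N(S)$ satisfies $\|F(\widehat A,X)-g(\widehat A)X\|_2\le E_S(g)\|X\|_2$ on all graphs and features. Conversely, for each $\varepsilon>0$ there is a connected regular graph with nonzero features $X\in[-1,1]^n$ on which*

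$$
\|F(\widehat A,X)-g(\widehat A)X\|_2\ge(E_S(g)-\varepsilon)\,\|X\|_2\qquad\text{for all }F\in\mathcal N(S).
$$

In both theorems $F$ has one output column. By (2), every architecture with hop set $S$ attains the upper bounds.

In the lower bounds, the input is chosen before the network. They therefore apply to a network trained on that very input with all target values revealed. They also cover batch statistics and global readouts, which are constants on a fixed input and can be absorbed into the row-wise maps.

### 4.1 From Chains to Regular Graphs

A tree gives control only near its root. An $\ell_2$ bound needs almost all nodes to be faithful. Since the row-wise maps may be discontinuous, faithfulness must also be exact. The next lemma achieves both when the chain is nearly reversible.

**Lemma 4.** *Let $|\Omega|\ge2$. Let $M$ be a stochastic matrix and $\pi$ a probability vector on $\Omega$, both with positive rational entries. Put $Q_{uv}=\pi_uM(u,v)$, and let $\kappa>1$ be rational with $Q_{uv}<\kappa Q_{vu}$ for all $u,v$. Then there is a connected regular graph with types in $\Omega$ and a set $C$ of $m$-faithful nodes such that $|C|=\kappa^{-m}n$. The types have distribution exactly $\pi$, both on $C$ and on the whole graph.*

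**Proof.** We spread each type over levels $0,\dots,m$ and pass the failure of reversibility from each level to the next.

*Weights.* Put $\beta_0=1$ and $\beta_t=(\kappa-1)\kappa^{t-1}$ for $t\ge1$, so that $\sum_{t=0}^m\beta_t=\kappa^m$. For $u\ne v$ define

$$
\bar Q_{uv}=\frac{Q_{uv}+Q_{vu}}{1+\kappa},\qquad W_0(u,v)=Q_{uv}-\bar Q_{uv},\qquad W_t(u,v)=\beta_tQ_{uv}-W_{t-1}(v,u).
$$

We claim that $0<W_t(u,v)<\beta_{t+1}Q_{vu}$. For $t=0$, this follows from $W_0(u,v)=(\kappa Q_{uv}-Q_{vu})/(1+\kappa)$ and the hypothesis on $Q$. For $t\ge1$, the claim for $t-1$ gives $0<W_t(u,v)<\beta_tQ_{uv}<\beta_{t+1}Q_{vu}$.

Define a symmetric matrix $\Gamma$ on the *classes* $\Omega\times[m]$, with the following nonzero entries:

- $\bar Q_{uv}$ between $(u,0)$ and $(v,0)$, for $u\neq v$;
- $W_t(u,v)$ between $(u,t)$ and $(v,t+1)$, for $u\ne v$ and $t<m$;
- $\beta_tQ_{uu}$ on the diagonal at $(u,t)$, increased by $\sum_{v\ne u}W_m(u,v)$ when $t=m$.

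The row of the class $c=(u,t)$ sums to $s_c=\beta_t\pi_u$. If $t<m$, its total weight on classes of type $v$ is $\beta_tQ_{uv}=s_cM(u,v)$. Moreover, $\Gamma$ is rational, has a positive diagonal, and has connected support.

*The graph.* Choose a positive integer $d$ such that all $k_{cc'}=d\,\Gamma_{cc'}/s_c$ are integers. Choose $N$ such that all $n_c=Ns_c$ are even integers larger than $d$. Give class $c$ exactly $n_c$ nodes.

Inside class $c$, place a $(k_{cc}-1)$-regular graph. One exists because $n_c$ is even and $0\le k_{cc}-1<n_c$. Between distinct classes $c,c'$, place a simple bipartite graph with degrees $k_{cc'}$ and $k_{c'c}$. One exists because $n_ck_{cc'}=n_{c'}k_{c'c}$ and $k_{cc'}\le n_{c'}$: join successive nodes of $c$ to successive cyclic blocks of $k_{cc'}$ nodes of $c'$.

The result is $(d-1)$-regular and follows $M$ on all levels below $m$. An edge changes the level by at most one, so the nodes of level $0$ are $m$-faithful.

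Finally, keep one connected component, and let $C$ be its level $0$. The component meets every class, because $\Gamma$ has connected support. Counting edges shows that its class sizes satisfy $n'_ck_{cc'}=n'_{c'}k_{c'c}$. They are therefore still proportional to $s_c=\beta_t\pi_u$, which gives the stated size and distributions. ∎

### 4.2 Uniform Error

**Proof of Theorem 3.** On a regular graph $\widehat A$ is stochastic, so all entries of $\widehat A^jX$ lie in $(-B,B)$. Compute the terms with $j\in S$ exactly. In every other term, replace $\sigma(\widehat A^jX)$ by the midpoint of the infimum and supremum of $\sigma$ on $(-B,B)$. This proves the upper bound.

For the lower bound, fix distinct $a,b\in(-B,B)$ and a rational $\rho\in(0,1)$ with $\max(|a|,|b|)<\rho^mB$. Let

$$
\mathcal A=\{\pm a\rho^{-j},\ \pm b\rho^{-j}:j\in[m]\}\subset(-B,B),\qquad\Omega=\mathcal A^{[m]} .
$$

From $u$, with probability $\rho$ move to $(u_1,\dots,u_m,z)$, where $z$ is uniform in $\mathcal A$. Otherwise move to a uniform word. This defines a shift chain $M$ with positive rational entries. Put $x(u)=u_0$. Since $\mathcal A$ is symmetric about zero, $(M^jx)(u)=\rho^ju_j$ for $j\in[m]$.

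Apply Lemma 4 with uniform $\pi$ and any sufficiently large rational $\kappa$, and set $X=x\circ\tau$. Choose words $u,u'$ with $u_S=u'_S$ such that, for $j\notin S$,

$$
(\rho^ju_j,\ \rho^ju'_j)=\begin{cases}(a,b)&\text{if }\alpha_j\ge0,\\(b,a)&\text{if }\alpha_j<0.\end{cases}
$$

The set $C$ contains a node of each of these types. By Lemmas 1 and 2, every $F\in\mathcal N(S)$ agrees at these two nodes, while their targets differ by $|\sigma(a)-\sigma(b)|\sum_{j\notin S}|\alpha_j|$. One of the two errors is at least half of this difference. Choosing $|\sigma(a)-\sigma(b)|$ close enough to $\omega$ completes the proof. ∎

### 4.3 Relative $\ell_2$ Error

The chain above is far from reversible, so its set $C$ is a small part of the graph. We replace it by a reversible Gaussian chain, for which the best predictor is linear. We then discretize that chain while keeping the shift property exact.

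**Proof of Theorem 4.** For the upper bound, output $q(\widehat A)X$ for a best approximation $q\in\mathcal P_S$, and use the spectral theorem.

For the lower bound, replacing $g$ by a function within uniform distance $\varepsilon'$ changes $E_S(g)$ by at most $\varepsilon'$ and the target by at most $\varepsilon'\|X\|_2$. By the Weierstrass theorem we may thus assume $g(\lambda)=\sum_{j=0}^mg_j\lambda^j$. We may also assume $E:=E_S(g)>0$. Fix $\delta\in(0,1)$ with $\sqrt{1-\delta}\,E>\delta$.

*Step 1: a hard spectral measure.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[-1,1]$ of total variation one that annihilates $\mathcal P_S$ and has $\int g\,d\zeta=E$. For every $q\in\mathcal P_S$,

$$
\|g-q\|_{L^2(|\zeta|)}\ge\int(g-q)\,d\zeta=E .
$$

Hence the probability measure $\mu=(1-\delta)|\zeta|+\delta\,\mathrm{Unif}[-1,1]$ satisfies

$$
\|g-q\|_{L^2(\mu)}\ge\sqrt{1-\delta}\,E\qquad\text{for all }q\in\mathcal P_S.\tag{3}
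$$

*Step 2: a Gaussian pair.* Let $(Y,Y')$ be a centered Gaussian vector in $\mathbb R^{[m]}\times\mathbb R^{[m]}$ with

$$
\mathbb E\,Y_iY_j=\mathbb E\,Y'_iY'_j=\int\lambda^{i+j}d\mu,\qquad\mathbb E\,Y_iY'_j=\int\lambda^{i+j+1}d\mu .
$$

This covariance is positive definite. Indeed, identify a pair of coefficient vectors with polynomials $a,b$. The quadratic form is then

$$
\int(a^2+2\lambda ab+b^2)\,d\mu=\int\big((a+\lambda b)^2+(1-\lambda^2)b^2\big)\,d\mu ,
$$

which is positive unless $a=b=0$, because $\mu$ has a uniform component.

The pairs $(Y,Y')$ and $(Y',Y)$ have the same law. The vector $\xi=(Y'_j-Y_{j+1})_{j<m}$ is uncorrelated with $Y$, and hence independent of $Y$. Also $\mathbb E\,Y_0^2=1$.

Put $Z=\sum_jg_jY_j$. The map $\lambda^j\mapsto Y_j$ extends to an isometry from the polynomials of degree at most $m$ in $L^2(\mu)$. Since the variables are jointly Gaussian, $\mathbb E[Z\mid Y_S]$ is linear in $Y_S$. So (3) gives

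$$
\|Z-\psi(Y_S)\|_{L^2}\ge\sqrt{1-\delta}\,E\qquad\text{for every measurable }\psi.\tag{4}
$$

*Step 3: a finite shift chain.* Fix $R>0$, and let $(\Theta,\Theta')$ be $(Y,Y')$ reduced coordinatewise modulo $R$. Its density $\gamma(u,v)$ on the torus is continuous, positive, and symmetric in $u$ and $v$.

Let $\gamma_0$ and $\gamma_1$ be the continuous positive densities of $\Theta$ and of $\xi\bmod R$. Write $u_{>0}=(u_1,\dots,u_m)$ and $v_{<m}=(v_0,\dots,v_{m-1})$. Independence of $\xi$ and $Y$ gives

$$
\gamma(u,v)=\gamma_0(u)\,\gamma_1(v_{<m}-u_{>0})\,\gamma_2(v_m\mid u,v_{<m}),
$$

where $\gamma_2$ is jointly continuous, positive, and integrates to one in $v_m$.

For an integer $L\ge2$, put $h=R/L$ and $\Omega=(h\mathbb Z/R\mathbb Z)^{[m]}$. Restrict $\gamma_0$, $\gamma_1$ and each $\gamma_2(\cdot\mid u,v_{<m})$ to the grid, and normalize them to probability vectors. Then replace each by a rational probability vector whose entries differ by factors in $[1-1/L,1+1/L]$. Call the results $\pi$, $\nu$ and $r(\cdot\mid u,v_{<m})$, and set

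$$
M(u,v)=\nu(v_{<m}-u_{>0})\,r(v_m\mid u,v_{<m}).
$$

Under $M(u,\cdot)$, the word $v_{<m}$ is $u_{>0}$ plus noise whose law does not depend on $u$. So $M$ is a shift chain, and its entries are positive and rational.

Let $L\to\infty$ with $R$ fixed. The normalizing constants are Riemann sums, up to powers of $h$, and these sums converge uniformly by compactness. Hence, uniformly in $u,v\in\Omega$,

$$
\pi_uM(u,v)=(1+o(1))\,h^{2m+2}\gamma(u,v)=(1+o(1))\,\pi_vM(v,u).\tag{5}
$$

Let $U\in\Omega$ be obtained by rounding each coordinate of $\Theta$ to the nearest grid point. Since $\gamma_0$ is positive and uniformly continuous, we also have, uniformly in $u$,

$$
\pi_u=(1+o(1))\Pr(U=u).\tag{6}
$$

Note that $U_S$ is a measurable function of $Y_S$ with finitely many values.

*Step 4: the features.* Let $\chi$ be the $R$-periodic triangle wave with $\chi(t)=t$ on $[-R/4,R/4]$ and $\chi(t)=R/2-t$ on $[R/4,3R/4]$. It is 1-Lipschitz and satisfies $|\chi(t)|\le|t|$. Put $x(u)=\chi(u_0)$. Induction on $j\le m$ gives

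$$
(M^jx)(u)=\mathbb E\,\chi(u_j+\eta_{j,L}),
$$

where $\eta_{j,L}$ is a sum of $j$ independent variables whose laws are the marginals $0,\dots,j-1$ of $\nu$.

As $L\to\infty$, the measure $\nu$ converges weakly to the law of $\xi\bmod R$. So $\eta_{j,L}$ converges in law to $\eta_j\bmod R$, where $\eta_j$ is centered Gaussian with variance $\sum_{k<j}\operatorname{Var}\xi_k$. This variance does not depend on $R$. Take $\eta_j$ independent of $Y$. Since $\chi$ is bounded and Lipschitz,

$$
(M^jx)(U)\longrightarrow\mathbb E[\chi(Y_j+\eta_j)\mid Y]\qquad\text{in }L^2\text{ as }L\to\infty .
$$

By Jensen's inequality, the $L^2$ distance from this limit to $Y_j$ is at most $\|\chi(Y_j+\eta_j)-(Y_j+\eta_j)\|_{L^2}$. That quantity tends to zero as $R\to\infty$, by dominated convergence.

Fix a rational $\kappa>1$ with $\kappa^m\le1+\delta$. Choose $R$ large and then $L$ large. By (5), the hypothesis of Lemma 4 holds. By (6) and the limits above, we can also ensure

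$$
\|(g(M)x)(U)-Z\|_{L^2}\le\delta,\qquad\big|\,\|x(U)\|_{L^2}-1\big|\le\delta,\qquad\Big|\frac{\pi_u}{\Pr(U=u)}-1\Big|\le\delta\quad(u\in\Omega).\tag{7}
$$

*Step 5: the graph.* Take the graph of Lemma 4 and put $X=x\circ\tau$. By (7),

$$
0<\frac1n\|X\|_2^2=\sum_u\pi_ux(u)^2\le(1+\delta)^3 .
$$

Let $F\in\mathcal N(S)$ be arbitrary. By Lemma 1, $F(M,x)_u=\psi(u_S)$ for some function $\psi$. On $C$, Lemma 2 applies both to $F$ and to the network $g(K)X$. Summing over $C$ only, and then using (7) and (4), we obtain

$$
\begin{aligned}
\frac1n\|F(\widehat A,X)-g(\widehat A)X\|_2^2
&\ge\kappa^{-m}\sum_u\pi_u\big(\psi(u_S)-(g(M)x)(u)\big)^2\\
&\ge\frac{1-\delta}{1+\delta}\,\big\|\psi(U_S)-(g(M)x)(U)\big\|_{L^2}^2\\
&\ge\frac{1-\delta}{1+\delta}\,\big(\sqrt{1-\delta}\,E-\delta\big)^2 .
\end{aligned}
$$

For small enough $\delta$ this is the claimed bound, and neither the graph nor $X$ depends on $F$. Finally, $\mathcal N(S)$ is closed under rescaling inputs and outputs, so we may rescale $X$ into $[-1,1]^n$. ∎

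## 5. Choosing Graph Convolution Architectures

Theorem 4 reduces questions about nonlinear architectures to polynomial approximation. Below, the *relative error* of a network is the supremum, over graphs and $X\neq0$, of its $\ell_2$ error divided by $\|X\|_2$.

The theorem also covers ReLU targets, up to a factor of two. Let $\sigma=\operatorname{ReLU}$ and $g(\lambda)=\sum_j\alpha_j\lambda^j$. Then

$$
\operatorname{Mix}_\alpha(\widehat A,X)-\operatorname{Mix}_\alpha(\widehat A,-X)=g(\widehat A)X .
$$

If $F\in\mathcal N(S)$, then $F(K,X)-F(K,-X)$ also lies in $\mathcal N(S)$. The triangle inequality now gives

$$
\text{relative error of }F\text{ on }\operatorname{Mix}_\alpha\ \ge\ \tfrac12E_S(g).\tag{8}
$$

### 5.1 Depth of the Vanilla GCN

**Corollary 1.** *Consider vanilla GCNs of depth $l\ge1$ and the two-hop Delta Operator.*

1. *For $\sigma=\operatorname{ReLU}$, on regular graphs with features in $(-1,1)$, the optimal uniform error is $1/2$ if $l\le2$ and $1$ if $l\ge3$. The zero predictor has error $1$.*
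2. *For $\sigma(t)=t$, the optimal relative error is at least $\max\{1,\ 2-(2+3\ln l)/l\}$. The zero predictor has relative error $2$.*

**Proof.** The first part is Theorem 3 with $\omega=1$.

For the second, let $g(\lambda)=\lambda-\lambda^2$, and let $c\lambda^l$ be a best approximation, with error $E\le2$. Evaluating at $\lambda=1$ gives $|c|\le E$. Evaluating at $\lambda=-1$ gives $E\ge2-|c|$, so $E\ge1$. Evaluating at $\lambda=-(1-t)$ with $t=(\ln l)/l$ gives

$$
E\ge(1-t)(2-t)-2e^{-tl}\ge2-3t-2/l .
$$

Now apply Theorem 4. The zero predictor has errors at most $1$ and $2$ in the two settings. It belongs to every $\mathcal N(\{l\})$, so the lower bounds show that these values are exact. ∎

### 5.2 Repeating One Set of Adjacency Powers

**Corollary 2.** *Let $\sigma$ be the identity or ReLU. Use the same power set $P$ in every layer, and allow any depth $l\geq1$. The two-hop Delta Operator is*

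1. *representable if and only if $\{1,2\}\subseteq P$ or $\{0,1\}\subseteq P$;*
2. *approximable to arbitrarily small relative error if and only if $\{1,2\}\subseteq P$, or $P$ contains both $0$ and an odd number.*

**Proof.** Let $S_l$ be the $l$-fold sumset of $P$. We have $S_1=P$. For $l\ge2$, the condition $1\in S_l$ is equivalent to $\{0,1\}\subseteq P$, and in that case $2\in S_l$ too. Theorem 2 gives the first part.

Suppose $0,k\in P$ with $k$ odd. Then $S_l\supseteq\{0,k,\dots,lk\}$, and polynomials in $\lambda^k$ are dense in $C[-1,1]$. Approximate $\lambda$ and $\lambda^2$ separately, and apply the 1-Lipschitz function $\sigma$ in the last layer. Together with the first part, this proves sufficiency in the second.

For necessity, let $g(\lambda)=\lambda-\lambda^2$. By Theorem 4 and (8), it suffices to show that $\inf_lE_{S_l}(g)>0$ for every remaining $P$. If $P$ contains only even numbers, every $q\in\mathcal P_{S_l}$ is even, so $E_{S_l}(g)\ge|g(1)-g(-1)|/2=1$.

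Otherwise $0\notin P$ and $\{1,2\}\not\subseteq P$. Each $E_{S_l}(g)$ is then positive, and only the limit $l\to\infty$ remains. Let $a=\min P\ge1$, $b=\max P$ and $\theta=a/b$. A best approximation $q_l$ is bounded by $4$ on $[-1,1]$, has degree at most $bl$, and is divisible by $\lambda^{al}$.

Bernstein's growth inequality states that a polynomial of degree at most $k$, bounded by one on $[-1,1]$, has modulus at most $\max_\pm|z\pm\sqrt{z^2-1}|^k$ at $z\in\mathbb C$. On the circle $|z|=\theta$, this gives

$$
|q_l(z)|\le4\big(\theta+\sqrt{1+\theta^2}\big)^{bl}\le4e^{al}.
$$

The maximum principle applied to $q_l(z)/z^{al}$ yields $|q_l(-\theta/3)|\le4(e/3)^{al}\to0$. Hence $\liminf_lE_{S_l}(g)\ge|g(-\theta/3)|>0$. ∎

For example, deep models with $P=\{0,3\}$ approximate the Delta Operator arbitrarily well in relative $\ell_2$ error. By Theorem 3, their optimal uniform error is nevertheless $\omega$ at every depth.

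## 6. Related Work

The targets and the injective-map definition come from Abu-El-Haija et al. (2019), and (2) is a direct extension of their positive construction. The closest nonlinear result we know is due to Dehmamy et al. (2019). Using a directed weighted two-node example with constant features, they argue that a bias-free GCN without residual connections learns a graph moment only when its order equals the depth. They do not treat general power sets or compute approximation errors. Geerts et al. (2021) and Zhu et al. (2020) show other costs of merging a node with its neighbors. Loukas (2020) derives lower bounds from limited depth and width, whereas our bounds allow unlimited width and concern hops inside the receptive field as well.

Chen et al. (2020), Wang et al. (2021) and Wang & Zhang (2022) study which polynomial filters graph convolutions express, essentially in the linear regime. Geisler et al. (2024) give approximation lower bounds for polynomial filters. Najafgholizadeh & Afsharchi (2026) prove error floors for such filters on lattices and extend them to certain nonlinear readouts, but their floors do not bind networks that are nonlinear between aggregations. Chen et al. (2021) show that such networks are in general more expressive than row-wise maps of precomputed hops. Theorems 3 and 4 show that this extra power gives no worst-case gain on the targets studied here.

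Several of our tools are classical. Lemmas 1 and 2 adapt lumpability (Kemeny & Snell, 1960) and the covering argument for anonymous networks (Angluin, 1980). The second half of the proof of Lemma 4 is the usual realization of an equitable partition (see Godsil & Royle, 2001, for the notion). The Gaussian pair is one step of an Ornstein–Uhlenbeck chain, and optimality of linear methods under Gaussian priors is a standard theme of information-based complexity (Traub et al., 1988). The decay used in Corollary 2 is the phenomenon of incomplete polynomials (Lorentz, 1977). To our knowledge, the matching lower bounds and their exact realization on finite simple graphs are new.

## 7. Conclusion

We showed that the hop set determines which neighborhood mixings a graph convolutional architecture represents, whatever its width and nonlinearities. It also determines the optimal uniform error for mixings on regular graphs and the optimal relative $\ell_2$ error for continuous filters.

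These are worst-case statements for networks without node identifiers or positional encodings. The graphs for exact representation are trees whose degree depends only on the missing hop. The graphs for the sharp error bounds may be large and of high degree. The optimal errors under a fixed degree bound remain open, as does the exact relative error for ReLU targets.
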